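# ITERATED QUASI-ESTIMATION AND ITS RISK IN THE REGRESSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordinsky's quasi-estimator replaces the least squares estimate by the better of two alternatives, placed at the distance that minimizes the quadratic risk. We ask what happens when the construction is repeated $N$ times. Although each repetition uses one more bit of information, the risk does not fall geometrically. For one parameter and normal errors of known variance, the relative risk is asymptotic to $1/(2N\ln N)$. With unknown variance and $\nu$ residual degrees of freedom, it is asymptotic to an explicit multiple of $N^{-\nu/(\nu+2)}$. Both formulas follow from one asymptotic law, valid for every unbounded error distribution with finite variance. The same orders hold for several parameters under the eigenvector rule, and no fixed infinite sequence of directions improves them. If, however, there are at least two parameters and $N$ is known in advance, a different choice of directions alone gives a much smaller risk. The best attainable risk is then exponentially small for known variance, and of exact order $N^{-\nu/2}$ for unknown variance.

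## 1 Introduction

We work with the linear regression model
$$Y=X\beta+\varepsilon, \tag{1}$$
in which $X$ is a fixed $n\times k$ matrix of rank $k<n$, $E(\varepsilon)=0$ and $cov(\varepsilon)=\sigma^2I_n$. The distribution of $\varepsilon/\sigma$ is regarded as known. Put $\nu=n-k$.

Let $b$ be the least squares estimator (OLS-estimator), $\delta=b-\beta$ its error, and $e=Y-Xb$ the vector of residuals. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $(X^TX)^{-1}$, with orthonormal eigenvectors $z_1,\dots,z_k$. The quadratic risk of $b$ is $L_0^2=\sigma^2\sum_i\lambda_i$.

Gordinsky [1] forms two alternatives $b\pm cSq$, where $q$ is a unit vector and $S=\sqrt{e^Te}$, and lets additional information select the one closer to $\beta$. With the risk-minimizing constant $c$, the result is the quasi-estimator
$$\tilde b=b-sign(q^T\delta)\,cSq,\qquad c=\frac{E(|q^T\delta|\,S)}{E(S^2)}, \tag{2}$$
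where $sign(0)=1$. For normal errors he shows that the best direction is $q=z_1$, and that then $c=\gamma\sqrt{\lambda_1}$, where
$$\gamma=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma((\nu+2)/2)}. \tag{3}$$
Along with this case, called *$\sigma$ unknown*, we treat the case *$\sigma$ known*, in which $S=\sigma$.

Formula (2) does not require normality, so it can be applied to $\tilde b$ in place of $b$, then to the result, and so on. How small is the risk after $N$ comparisons? For $k=1$ and known $\sigma$, the first comparison multiplies the risk by $1-2/\pi\approx0.36$. If the normal approximation to $\tilde b$ used in [1] were exact, $N$ comparisons would multiply it by $(1-2/\pi)^N$. The actual answer is given in Table 1.

*Table 1. Order of the risk after $N$ comparisons, for normal errors*

| Dimension and directions | $\sigma$ unknown | $\sigma$ known |
|---|---|---|
| $k=1$ (no choice of direction) | $N^{-\nu/(\nu+2)}$ | $1/(N\ln N)$ |
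| $k\ge2$, eigenvector rule of [1] at each step | $N^{-\nu/(\nu+2)}$ | $1/(N\ln N)$ |
| $k\ge2$, best directions for the given $N$ | $N^{-\nu/2}$ | $\exp(-\Theta(N))$ |

The first two rows are obtained with exact constants. The first and third rows are special cases of results for general error distributions, Propositions 2 and 7, which are the main results of the paper.

Two lines of earlier work are related to the question. The first is list estimation, where the loss is that of the best of several candidates (cf. [2], [3]). In the normal location model, the best unrestricted list is an optimal quantizer [3]. With $2^N$ candidates its risk therefore has order $4^{-N/k}$ (cf. [4]). The slow rates in Table 1 thus come from the construction (2), since $N$ bits would allow much more.

The second is multistage quantization (cf. [5]). For $k=1$, our recursion is the population form of the greedy residual binarization used to compress neural networks (cf. [6], [7]). For a vector with $t$ entries, [6] proves the relative error bound $(1-1/t)^N$ and notes that convergence can be slow for large $t$. That bound gives no information for a continuous distribution. In [8], geometric decay is predicted for a related scheme by treating orthogonally mixed residuals as Gaussian. The recursion is also a greedy expansion in a Hilbert space, and the upper bound in Proposition 4 adapts the argument of DeVore and Temlyakov [9]. We know of no earlier determination of the asymptotic error of the recursion, or of the effect of the choice of directions.

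Section 2 defines the iteration and solves the one-dimensional problem. Section 3 compares the ways of choosing the directions. Limits are taken with $n$, $k$ and $X$ fixed. The sign $\sim$ means that a ratio tends to 1, and $\asymp$ that it stays between two positive constants.

## 2 Iterated quasi-estimator and its properties

Assume that $S>0$ with probability one. Given non-random unit vectors $q_0,q_1,\dots$, put $b_0=b$, $\delta_j=b_j-\beta$, and
$$b_{j+1}=b_j-sign(q_j^T\delta_j)\,c_jSq_j,\qquad c_j=\frac{E(|q_j^T\delta_j|\,S)}{E(S^2)}. \tag{4}$$
The constants $c_j$ do not depend on $\beta$ or $\sigma$. They are determined by the directions, which are the only thing left to choose. We study the risk $L_N^2=E\|\delta_N\|^2$.

To remove the random factor $S$, introduce the probability measure $dP^*=S^2\,dP/E(S^2)$, with expectation $E^*$, and put
$$W_j=\delta_j/S,\qquad \ell_j=E^*\|W_j\|^2,\qquad s_j=c_0+\dots+c_{j-1}.$$
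Then $L_j^2=E(S^2)\,\ell_j$, and (4) becomes
$$W_{j+1}=W_j-sign(q_j^TW_j)\,c_jq_j,\qquad c_j=E^*|q_j^TW_j|. \tag{5}$$
The tail of the initial error is described by the functions
$$\tau(s)=E^*(\|W_0\|-s)_+,\qquad H(s)=E^*\big[(\|W_0\|-s)_+^2\big],$$
where $x_+=\max(x,0)$.

**PROPOSITION 1.** *For any directions,*
$$\ell_{j+1}=\ell_j-c_j^2,\qquad \|W_j\|^2\le\|W_0\|^2+\ell_0,\qquad \ell_N\ge H(s_N), \tag{6}$$
$$s_N\le\sqrt{N\ell_0},\qquad s_N\le\sqrt{\ell_0}+\sum_{i\ge0:\ 2^i<N}\sqrt{2^i\,\ell_{2^i}}. \tag{7}$$

**Proof.** By (5),
$$\|W_{j+1}\|^2=\|W_j\|^2-2c_j|q_j^TW_j|+c_j^2.$$
Taking expectations gives the first relation in (6), and hence $\sum_{j\ge m}c_j^2\le\ell_m$. Dropping the middle term and summing gives the second. The third follows from $\|W_N-W_0\|\le s_N$. For (7), apply the Cauchy–Schwarz inequality to the whole sum $s_N$, or to each block $2^i\le j<2^{i+1}$. ∎

We shall need the distribution of $W_0$ for normal errors. Let $g_1,\dots,g_k$ be independent standard normal variables. For known $\sigma$, the vector $W_0$ is distributed as $\sum_i\sqrt{\lambda_i}\,g_iz_i$. Its squared norm lies between $\lambda_1g_1^2$ and $\lambda_1\sum_i g_i^2$, so
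$$\ln H(s)\sim-\frac{s^2}{2\lambda_1}\qquad(s\to\infty). \tag{8}$$

For unknown $\sigma$, put
$$p=\nu+2,\qquad \alpha=\nu/p.$$
The weight $S^2$ preserves the independence of $\delta$ and $S$, and changes the law of $S^2/\sigma^2$ from $\chi^2_\nu$ to $\chi^2_p$. Under $P^*$, therefore, $W_0$ is distributed as $\sum_i\sqrt{\lambda_i}\,g_iz_i/\chi_p$, with an independent denominator. The probability that $\chi_p<t$ is at most $t^p/(2^{p/2}\Gamma(p/2+1))$, and is asymptotic to this bound as $t\to0$. Dominated convergence gives
$$P^*(\|W_0\|>s)\sim\frac{E\big[(\sum_i\lambda_ig_i^2)^{p/2}\big]}{2^{p/2}\,\Gamma(p/2+1)}\,s^{-p},\qquad H(s)\asymp s^{-\nu}. \tag{9}$$

Let us return to general errors and take $k=1$. The variables $U_j=|W_j|$ then satisfy
$$U_{j+1}=|U_j-E^*U_j|.$$
The next proposition shows that the step eventually equals twice the mean of the part of the tail not yet reached. No regularity of the tail is assumed.

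**PROPOSITION 2.** *Let $k=1$, and let $W_0$ be unbounded, that is, $\tau(s)>0$ for all $s$. Then $s_N\to\infty$ and*
$$c_N\sim2\tau(s_N),\qquad \int_0^{s_N}\frac{ds}{\tau(s)}\sim2N,\qquad \ell_N\sim H(s_N). \tag{10}$$
*Moreover, $|W_N|+|W_{N+1}|\sim c_N$ with probability one.*

**Proof.** Write $\tau_j=\tau(s_j)$ and $p_j=P^*(U_0>s_j)$.

*Step 1: separating the tail.* On the event $U_0\ge s_j$ we have $U_j=U_0-s_j$. Hence
$$U_j=(U_0-s_j)_++V_j,\qquad V_j=U_j\,\mathbf 1\{U_0<s_j\}, \tag{11}$$
and at most one of the two summands is nonzero. In particular, $c_j=\tau_j+E^*V_j\ge\tau_j$.

If $s_j$ had a finite limit $s$, all the $c_j$ would be at least $\tau(s)>0$, which is impossible. Thus $s_j\to\infty$ and $p_j\to0$. We also have
$$0\le\tau_j-\tau_m\le p_j(s_m-s_j)\qquad(m\ge j). \tag{12}$$

Define $M_0=0$ and $M_{j+1}=\max(M_j-c_j,\,c_j)$. (An envelope of this kind, for prescribed steps, also appears in [10].) By induction, $0\le V_j\le M_j$. Indeed, $V_{j+1}=|V_j-c_j|$ when $U_0<s_j$, and $V_{j+1}\le c_j$ otherwise.

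Since $U_j-c_j$ has mean zero, (11) gives
$$c_{j+1}=2E^*(U_j-c_j)_+=2\tau_{j+1}+2E^*(V_j-c_j)_+. \tag{13}$$
So for $j\ge1$, with $A_j=\max(M_j,c_j)$,
$$2\tau_j\le c_j\le A_j. \tag{14}$$
Our aim is to prove that $\rho_j=\tau_j/A_j\in(0,1/2]$ tends to $1/2$.

*Step 2: a bound for the next step.* For $A\ge2\tau>0$ put
$$f(A,\tau)=A-\frac{(A-2\tau)^2}{2A}=\frac A2+2\tau-\frac{2\tau^2}{A}.$$
On this domain $f$ is nondecreasing in each argument, and $f\le A$. We claim that
$$c_{j+1}\le f(A_j,\tau_j)\qquad(j\ge1). \tag{15}$$

Omit the index $j$ from $A_j,c_j,\tau_j$. For $0\le v\le A$, convexity gives $(v-c)_+\le v(A-c)/A$. Since $E^*V_j=c-\tau$, formula (13) yields
$$c_{j+1}\le2\tau+\frac{2(A-c)(c-\tau)}{A}.$$
Put $D=A-2\tau$ and $d=c-2\tau\ge0$. Then
$$AD-2(A-c)(c-\tau)=\frac{D^2}{2}+2\Big(d-\frac D2\Big)^2+2d\tau\ge\frac{D^2}{2}.$$
Hence $c_{j+1}\le2\tau+D-D^2/(2A)$, which is (15).

Since also $M_{j+1}\le A_j$, the sequence $A_1,A_2,\dots$ is nonincreasing. By the monotonicity of $f$, we get $c_m\le f(A_j,\tau_j)$ for all $m>j$. Induction on $m$ then gives
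$$M_m\le\max\{A_j-(s_m-s_{j+1}),\ f(A_j,\tau_j)\}\qquad(m>j). \tag{16}$$

*Step 3: convergence of $\rho_j$.* For $j\ge1$, let $j'$ be the first $m>j$ with $s_m-s_{j+1}\ge A_j$. Put
$$\psi(\rho)=1-\tfrac12(1-2\rho)^2.$$
This function increases from $1/2$ to $1$ on $[0,1/2]$. All steps from the $j$-th onwards are at most $A_j$. Together with (16) and the bound on $c_m$ preceding it, this gives
$$s_{j'}-s_j\le3A_j,\qquad A_{j'}\le\psi(\rho_j)A_j. \tag{17}$$
Combining (17) with (12), we obtain
$$\rho_{j'}\ge\frac{\rho_j}{\psi(\rho_j)}-6p_j,\qquad \rho_m\ge\rho_j-3p_j\quad(j\le m\le j'). \tag{18}$$

Consider the indices $j_0=1$, $j_{i+1}=j_i'$, and fix $a\in(0,1/2)$. If $\rho_{j_i}<a$ for all large $i$, then by (17) the numbers $A_{j_i}$ decrease geometrically and $s_j$ is bounded. This contradicts Step 1, so $\rho_{j_i}\ge a$ for infinitely many $i$.

The minimum of $\rho/\psi(\rho)$ on $[a,1/2]$ is strictly greater than $a$, and $p_j\to0$. For large $i$, the first inequality in (18) therefore shows that $\rho_{j_i}\ge a$ implies $\rho_{j_{i+1}}\ge a$. Thus $\rho_{j_i}\ge a$ for all large $i$, and the second inequality gives $\liminf\rho_m\ge a$. Since $a$ was arbitrary, $\rho_j\to1/2$.

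*Step 4: conclusions.* By (14), $c_j\sim A_j\sim2\tau_j$. Then (12) gives $\tau_{j+1}/\tau_j\to1$. The integral of $1/\tau$ over $[s_j,s_{j+1}]$ lies between $c_j/\tau_j$ and $c_j/\tau_{j+1}$, so it tends to 2. Summation gives the second relation in (10).

By (11), $\ell_j=H(s_j)+E^*V_j^2$. Here $E^*V_j^2\le A_j^2=O(\tau_j^2)$, while $\tau_j^2\le p_jH(s_j)$ by the Cauchy–Schwarz inequality. This gives the third relation.

Finally, as soon as $s_j>U_0$ we have $U_j\le A_j$. Then
$$U_j+U_{j+1}=\max(c_j,\,2U_j-c_j)\in[c_j,\ 2A_j-c_j],$$
which proves the last assertion. ∎

*Remark.* By (10), asymptotically all of the risk comes from rare samples with a large initial error. The last assertion shows that in the other samples, too, the error keeps returning to the order of $c_N$, and these steps are not summable.

## 3 Choice of the directions

For $k\ge2$ the directions are at our disposal. We examine three ways of choosing them.

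3.1 *Case study: the eigenvector with the largest variance.*

Let the errors be normal, and suppose that the first $N$ directions are taken from $z_1,\dots,z_k$, with $z_i$ used $N_i$ times. A step along $z_i$ changes only the $i$-th coordinate in this basis. Outside a null set, $z_i^TW_N$ is therefore an odd function of $z_i^TW_0$ alone.

The joint law of $\delta$ and $S$ is invariant under a change of sign of any one coordinate of $\delta$. Consequently $b_N$ is unbiased, and its covariance matrix still has the eigenvectors $z_i$. Its eigenvalues are $\sigma^2\lambda_ir_{N_i}$, where $r_m$ is the relative risk $\ell_m/\ell_0$ of the one-dimensional recursion with the same $\nu$.

The rule of [1] can thus be repeated: at each step, use a vector $z_i$ whose current eigenvalue is largest. We call this the *eigenvector rule*.

**PROPOSITION 3.** *Let the errors be normal, let $k\ge1$, and use the eigenvector rule. For known $\sigma$,*
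$$\frac{L_N^2}{L_0^2}\sim\frac{k}{2N\ln N}. \tag{19}$$
*For unknown $\sigma$, with $\gamma$ from (3) and $\alpha=\nu/(\nu+2)$,*
$$\frac{L_N^2}{L_0^2}\sim\frac{(2\gamma)^{2/(\nu+2)}}{\nu+2}\cdot\frac{k\big(\sum_i\lambda_i^{1/\alpha}\big)^{\alpha}}{\sum_i\lambda_i}\cdot N^{-\alpha}. \tag{20}$$

**Proof.** First take $k=1$. By scaling we may assume that $\lambda_1=1$.

For known $\sigma$, let $\varphi$ be the standard normal density. As $s\to\infty$,
$$\tau(s)\sim\frac{2\varphi(s)}{s^2},\qquad H(s)\sim\frac{4\varphi(s)}{s^3},\qquad \int_0^s\frac{du}{\tau(u)}\sim\frac{s}{2\varphi(s)}.$$
By (10), $\varphi(s_N)\sim s_N/(4N)$. Hence $s_N^2\sim2\ln N$, and
$$r_N\sim\frac1{Ns_N^2}\sim\frac1{2N\ln N}.$$

For unknown $\sigma$, the constant in (9) is
$$\frac{\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2+1)}=\frac{p-1}{p}\,\gamma.$$
Integration gives
$$\tau(s)\sim\frac{\gamma}{p}\,s^{1-p},\qquad H(s)\sim\frac{2\gamma}{p\nu}\,s^{-\nu},\qquad \int_0^s\frac{du}{\tau(u)}\sim\frac{s^p}{\gamma}.$$
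By (10), $s_N\sim(2\gamma N)^{1/p}$. Since $\ell_0=E(\chi_p^{-2})=1/\nu$, we obtain $r_N\sim C_\nu N^{-\alpha}$, where $C_\nu=(2\gamma)^{2/p}/p$.

Now let $k$ be arbitrary, and put $v_N=\max_i\lambda_ir_{N_i}$. This sequence is nonincreasing. When $z_i$ was last used, its eigenvalue was the largest, so
$$\lambda_ir_{N_i}\le v_N\le\lambda_ir_{N_i-1}\qquad(N_i\ge1).$$
At least one $N_i$ tends to infinity. Hence $v_N\to0$, and therefore all the $N_i$ tend to infinity. Since $r_{m-1}/r_m\to1$, we get $\lambda_ir_{N_i}\sim v_N$ for every $i$. In particular, $L_N^2\sim k\sigma^2v_N$.

For known $\sigma$, this gives $2N_i\ln N_i\sim\lambda_i/v_N$. Thus $\ln N_i\sim\ln(1/v_N)\sim\ln N$, and summation over $i$ gives (19). For unknown $\sigma$, it gives $N_i\sim(C_\nu\lambda_i/v_N)^{1/\alpha}$, and summation gives (20). ∎

*Remark.* The relative gain from a single comparison is largest under multicollinearity (cf. [1]). For known $\sigma$ this advantage disappears under iteration, since the right side of (19) does not depend on the eigenvalues.

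3.2 *Case study: the largest immediate gain, and other rules independent of $N$.*

After the first step the error is no longer normal, and the eigenvector need not give the largest decrease of the risk. By (6), the largest decrease is obtained by maximizing $E^*|q^TW_j|$ over unit vectors $q$. We call this the *greedy rule*. Neither this rule nor any other fixed sequence of directions improves the orders in (19) and (20).

**PROPOSITION 4.** *Let the errors be normal. For every infinite sequence of directions,*
$$\limsup_{N\to\infty}N^{\alpha}L_N^2>0\quad(\sigma\text{ unknown}),\qquad \limsup_{N\to\infty}\,(N\ln N)\,L_N^2>0\quad(\sigma\text{ known}).$$
*For the greedy rule and unknown $\sigma$, we have $L_N^2\asymp N^{-\alpha}$.*

**Proof.** Let $\sigma$ be unknown, and suppose that $\ell_N=o(N^{-\alpha})$. Since $(1-\alpha)/2=1/p$, the second inequality in (7) gives $s_N=o(N^{1/p})$. By (6) and (9),
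$$N^\alpha\ell_N\ge N^\alpha H(s_N)\to\infty,$$
a contradiction.

Let $\sigma$ be known, and suppose that $\ell_N=o(1/(N\ln N))$. The terms of the sum in (7) are then $o(i^{-1/2})$, so $s_N=o(\sqrt{\ln N})$. By (6) and (8), $\ell_N\ge N^{-o(1)}$, again a contradiction.

For the greedy rule, comparison with the coordinate directions gives $c_j\ge E^*\|W_j\|/k$. By (6), $\|W_j\|\le Z$, where $Z^2=\|W_0\|^2+\ell_0$. Hence, for every $R>0$,
$$\ell_j\le kRc_j+E^*(Z^2;\,Z>R). \tag{21}$$
For unknown $\sigma$, the last term is at most $CR^{-\nu}$ by (9). Taking $R=(2C/\ell_j)^{1/\nu}$, we find that $c_j^2\ge a\,\ell_j^{2+2/\nu}$ for some constant $a>0$. Since $1+2/\nu=1/\alpha>1$,
$$\ell_{j+1}\le\ell_j\big(1-a\,\ell_j^{1/\alpha}\big),\qquad\text{whence}\qquad \ell_{j+1}^{-1/\alpha}\ge\ell_j^{-1/\alpha}+a.$$
Thus $\ell_N=O(N^{-\alpha})$. Now (7) gives $s_N=O(N^{1/p})$, and (6) and (9) give the matching lower bound. ∎

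*Remark.* For the greedy rule and known $\sigma$, the same argument gives $\ell_N=O(\ln N/N)$. Indeed, if $\ell_N\ge1/N$, a choice of $R$ of order $\sqrt{\ln N}$ makes the last term of (21) at most $\ell_j/2$ for all $j\le N$. Then $1/\ell_{j+1}\ge1/\ell_j+(2kR)^{-2}$. We do not determine the exact order in this case when $k\ge2$.

3.3 *Case study: the number of comparisons is known in advance.*

In one dimension the steps become too short, because most of the distribution is brought close to zero before the tail has been reached. A second coordinate can prevent this. A slight tilt of $q$ towards a coordinate whose error is still large keeps the step from shrinking, and hardly changes that coordinate. We use this to reduce one coordinate, and then exchange the roles of the two.

Let $x,y$ be two coordinates of the current vector $W_j$ in the basis $z_1,\dots,z_k$. In their plane take $q=(1,\pm t)/\sqrt{1+t^2}$, where $0<t\le1$. The step (5) is
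$$x\mapsto x-h\xi,\qquad y\mapsto y\mp th\xi,\qquad \xi=sign(x\pm ty),\qquad h=\frac{E^*|x\pm ty|}{1+t^2}. \tag{22}$$
The other coordinates do not change. By (6), $E^*(x^2+y^2)$ decreases by $(1+t^2)h^2\ge h^2$.

All choices below depend only on distributions, so the resulting directions are non-random.

**PROPOSITION 5.** *Let $G$ be an event, $r>0$ and $K\ge1$. Suppose that*
$$E^*|y|\ge r,\qquad E^*(x^2+y^2)\le Kr^2,\qquad |x|,|y|\le Kr\ \text{ on }G.$$
*Then at most $C_0K^2$ steps (22), where $C_0$ is an absolute constant, lead to coordinates $x',y'$ such that*
$$|x'|\le r/20\ \text{ on }G,\qquad |y'-y|\le r/20\ \text{ everywhere}.$$

**Proof.** By scaling, let $r=1$. Put
$$\eta=1/60,\qquad D=K(1+2/\eta),\qquad t=\eta/D.$$
Number the steps from 0, and denote the successive values by $x_j,y_j,h_j$. At each step choose the sign in (22) that gives the larger $h$. Since $|x+ty|+|x-ty|\ge2t|y|$ and $1+t^2\le2$,
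$$h_j\ge\tfrac12\,t\,E^*|y_j|. \tag{23}$$
Define the numbers $u_0=K$ and $u_{j+1}=\max(u_j-h_j,\,h_j)$. We stop at the first index $J$ with $u_J\le2\eta$, allowing $J=\infty$ for the moment.

Let $j<J$. If $h_j\le\eta$, then $u_{j+1}=u_j-h_j$. If $h_j>\eta$, then $u_{j+1}\le u_j+h_j$. In both cases
$$h_j\le u_j-u_{j+1}+2h_j^2/\eta.$$
Since $\sum_j h_j^2\le K$, it follows that $\sum_{j<m}h_j\le D$ for every finite $m\le J$. Therefore $|y_m-y|\le tD=\eta$ everywhere. In particular $E^*|y_m|\ge1/2$, and (23) gives $h_j\ge t/4$ for $j<J$. Hence
$$J\le4D/t=4D^2/\eta=C_0K^2.$$

It remains to bound $x_J$ on $G$, where $t|y_j|\le t(K+\eta)\le\eta$. We show by induction that $|x_j|\le u_j+\eta$ on $G$. This holds for $j=0$. If $|x_j|\le\eta$, then
$$|x_{j+1}|\le h_j+\eta\le u_{j+1}+\eta.$$
If $|x_j|>\eta$, then $\xi$ in (22) is the sign of $x_j$, and
$$|x_{j+1}|=\big||x_j|-h_j\big|\le\max(u_j+\eta-h_j,\ h_j)\le u_{j+1}+\eta.$$
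Thus $|x_J|\le3\eta=1/20$ on $G$. ∎

Now fix $R\ge\sqrt{\ell_0}$ and put
$$G=\{\|W_0\|\le R\},\qquad B=\sqrt{8H(R/2)}.$$
Outside $G$ we have $\|W_0\|^2+\ell_0\le2\|W_0\|^2\le8(\|W_0\|-R/2)^2$. So (6) shows that, at all times and for all directions,
$$\|W_j\|\le2R\ \text{ on }G,\qquad E^*(\|W_j\|^2;\,G^c)\le B^2. \tag{24}$$

Let us say that an ordered pair of coordinates $(x,y)$ is *in the state $(r,K)$*, where $r>0$ and $K\ge1$, if
$$E^*|y|=r,\qquad E^*(x^2+y^2)\le Kr^2,\qquad |x|\le r/10\ \text{ and }\ |y|\le Kr\ \text{ on }G.$$
From such a state, one diagonal step makes $|x|$ almost constant on $G$, whatever the distribution of $y$. This lets us decrease $r$ and, at the same time, reset $K$ to an absolute constant.

**PROPOSITION 6.** *Let $(x,y)$ be in the state $(r,K)$, with $r\ge100B$. Then at most $C_1K^2$ steps, where $C_1$ is an absolute constant, lead to coordinates $x',y'$ such that $(y',x')$ is in a state $(r',5)$ with $0.32r\le r'\le0.68r$.*

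**Proof.** By (24), $E^*|x|\le r/10+B\le0.11r$. Make the step (22) with $t=1$ and the plus sign. Then
$$h=\tfrac12E^*|x+y|\in[0.445r,\ 0.555r].$$
The new coordinates $x_1,y_1$ satisfy $\big||x_1|-h\big|\le|x|$ and $|y_1|\le|y|+h$. Hence
$$0.335r\le E^*|x_1|\le0.665r,\qquad |x_1|\le0.655r\ \text{ and }\ |y_1|\le2Kr\ \text{ on }G.$$

Proposition 5 applies to the pair $(y_1,x_1)$, with $r/4$ and $16K$ in place of $r$ and $K$. After at most $256C_0K^2$ further steps,
$$|y'|\le r/80\ \text{ on }G,\qquad |x'-x_1|\le r/80\ \text{ everywhere}.$$
Thus $r'=E^*|x'|$ lies in $[0.32r,\,0.68r]$. On $G$ we have $|y'|\le r'/10$ and $|x'|\le0.67r\le5r'$. Finally, by (24),
$$E^*(x'^2+y'^2)\le(0.67r)^2+(r/80)^2+B^2\le0.45r^2\le5r'^2.$$
All the conditions of the state $(r',5)$ hold. ∎

We can now bound the best attainable risk from both sides, for an arbitrary error distribution. Denote by $\ell_N^{\,opt}$ the infimum of $\ell_N$ over the directions $q_0,\dots,q_{N-1}$.

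**PROPOSITION 7.** *Let $k\ge2$. There are constants $a,C>0$, depending only on the law of $W_0$ under $P^*$, such that for all $N\ge1$*
$$H\big(\sqrt{\ell_0N}\big)\ \le\ \ell_N^{\,opt}\ \le\ C\Big[H\big(a\sqrt N\big)+\exp(-aN)\Big]. \tag{25}$$
*In particular, for normal errors,*
$$\ell_N^{\,opt}\asymp N^{-\nu/2}\quad(\sigma\text{ unknown}),\qquad -\ln\ell_N^{\,opt}\asymp N\quad(\sigma\text{ known}). \tag{26}$$

**Proof.** The lower bound follows from (6) and the first inequality in (7).

For the upper bound, put $m_i=E^*|z_i^TW_0|$. These numbers are positive, because $z_i^T\delta$ has positive variance and $S>0$. Let $R$ be large, with $G$ and $B$ as above. Note that $B\to0$ as $R\to\infty$.

For $i=2,\dots,k$ in turn, we work in the plane of the first coordinate $x$ and the $i$-th coordinate $y$. At the beginning of this stage $y$ has not yet been changed, so $E^*|y|=m_i$.

Put $K=2R/m_i$. For large $R$ we have $K\ge1$ and $\ell_0\le Km_i^2$. By (24), Proposition 5 applies with $r=m_i$. After $O(R^2)$ steps, $|x|\le m_i/20$ on $G$, and $r_0=E^*|y|$ lies in $[0.95m_i,\,1.05m_i]$. The pair $(x,y)$ is then in the state $(r_0,2K)$. For large $R$ we also have $r_0\ge100B$.

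Apply Proposition 6 repeatedly, exchanging the roles of the two coordinates each time. Stop after $\lceil R^2\rceil$ applications, or earlier if the current value of $r$ falls below $100B$. The first application takes $O(R^2)$ steps, and each later one takes at most $25C_1$. Since $0.68^2<1/2$, at the end of the stage
$$E^*(x^2+y^2)\le5r^2\le5\max\big(10^4B^2,\ 2^{-R^2}r_0^2\big). \tag{27}$$

The $i$-th coordinate is not changed after its own stage. The first coordinate is covered by (27) at the last stage. Thus, for constants $C_2,C_3$ independent of $R$, at most $C_2R^2$ steps give
$$E^*\|W\|^2\le C_3\big[H(R/2)+2^{-R^2}\big].$$
Take $R=\sqrt{N/C_2}$. Any remaining steps may be chosen arbitrarily, since they cannot increase the risk. This proves (25) for large $N$, and the finitely many other values are covered by increasing $C$. Relations (26) follow from (8), (9) and (25). ∎

*Remark 1.* Let $k=2$, let $X^TX$ be diagonal, and let the errors be normal with known $\sigma$. The two components of $b$ are then independent. If they are corrected separately, the risk is at least of order $1/(N\ln N)$, however the comparisons are divided between them. Comparisons that mix the two unrelated problems make it exponentially small.

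*Remark 2.* By Proposition 4, no single infinite sequence of directions attains the rates (26) for all $N$. The knowledge of $N$ is therefore essential. The constants in our construction are large, and we make no claim about its performance for small $N$.

## 4 Conclusion

The correction in the quasi-estimator is optimal for one comparison, but becomes too short when it is repeated. In one dimension it settles at twice the mean of the tail not yet reached, and this tail carries almost all of the risk. For normal errors the resulting orders are $1/(N\ln N)$ and $N^{-\nu/(\nu+2)}$, for known and unknown variance respectively. The eigenvector rule has the same orders in every dimension.

With two or more parameters, the error in one coordinate can be used to sustain the corrections in another. For a prescribed number of comparisons, the same formula for the correction then gives an exponentially small risk when the variance is known, and a risk of order $N^{-\nu/2}$ when it is unknown. No choice of directions improves these orders.
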